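# Pathwise Gaussian Coupling for Sparse to Dense Functional Data: An Exact Criterion and Its Removal by Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the whole standardized error process of a B-spline mean estimator can be coupled with a Gaussian process, given only moments of some order $r>2$. For least squares we give a condition that is sufficient for arbitrary numbers of observations per curve. For balanced designs it is also necessary, including its logarithmic factors. It replaces the factor $J^{r-1}$ in the condition of Cai and Hu (2024) by $J$, where $J$ is the number of knots. We then show that clipping the responses, at a level determined by the design alone, removes the trade-off between moments and knots. The clipped estimator has the same Gaussian approximation, and its plug-in confidence band is asymptotically exact.

## 1 Introduction

Functional data arise when each of $n$ subjects contributes a random curve, recorded with noise at $N_i$ points; see Hsing and Eubank (2015). The mean function is usually the first object to be estimated, and most later analysis depends on it.

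With few points per curve the problem resembles nonparametric regression. With many it resembles averaging fully observed curves. Cai and Yuan (2011), Zhang and Wang (2016) and Berger, Hermann and Holzmann (2023) describe this transition through convergence rates. Simultaneous confidence bands (SCBs) were built by Cao, Yang and Todem (2012) for dense data and by Zheng, Yang and Härdle (2014) for sparse data. Cai and Hu (2024), the work closest to ours, treat both regimes at once. Their Theorem 1 couples the standardized error of a spline estimator with a Gaussian process, with uniform error $o_p(\log^{-1/2}n)$.

However, that theorem ties the number $J$ of knots to the number $r\ge3$ of finite moments. When all $N_i$ are of order $\bar N$, it requires
$$J^{r-1}\log^r n\ll n_*^{r/2-1},\qquad n_*=\min(n,\,n\bar N/J).\tag{1.1}$$
For three moments and a mean of smoothness two, no undersmoothing $J$ satisfies (1.1). The analogous restriction appears in the covariance theory of Cai, Li and Hu (2026).

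General tools close only part of this gap. Yurinskii-type couplings, including those of Cattaneo, Masini and Underwood (2026), lose a power of the dimension. For independent observations, Cattaneo, Farrell and Feng (2020) reach $J=n^{1-2/r}$ up to a logarithmic loss, but without dependence within curves. For maxima of sums, Kock and Preinerstorfer (2023) locate a critical dimension $n^{r/2-1}$, and Chernozhukov, Chetverikov, Kato and Koike (2026) give sharp bounds over rectangles. These last two results do not couple paths.

This paper makes two contributions. First, we determine exactly when the path coupling exists. For balanced designs, (1.1) is replaced by $J\ll n_*^{r/2-1}\Theta$, where $\Theta$ is an explicit logarithmic factor with phase transitions of its own. In sparse designs the coupling can survive even when single observations move the estimator by a diverging number of standard deviations. Second, we go past this barrier. After the responses are clipped, the same Gaussian approximation holds with no moment-dependent restriction on $J$.

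Several ideas are borrowed. Zaitsev's coupling was combined with discretization by Berthet and Mason (2006). The second moment argument for undetectable sparse signals goes back to Ingster (1997). Representing a law as Brownian motion plus a drift follows Föllmer; see Lehec (2013). Trimming and winsorizing were used for high-dimensional maxima by Resende (2024) and Kock and Preinerstorfer (2025).

Section 2 states the main results, Section 3 treats the feasible band, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Main results

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{op}$ for the spectral norm. The symbol $\|\cdot\|_\infty$ denotes the sup-norm of a function or vector, and the maximal absolute row sum of a matrix. The relations $a\ll b$, $a\lesssim b$ and $a\asymp b$ mean $a=o(b)$, $a=O(b)$, and $a\lesssim b\lesssim a$. Positive constants $c,C$ do not depend on $n$, and the index $n$ is usually suppressed.

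### 2.2 B-spline estimator

We observe
$$Y_{ij}=m(X_{ij})+U_{ij},\qquad U_{ij}=\chi_i(X_{ij})+\sigma(X_{ij})e_{ij},\qquad i\le n,\ j\le N_i .$$
The counts $N_i\ge1$ are deterministic, with total $M=n\bar N$. The $\chi_i$ are i.i.d. centered continuous processes on $[0,1]$ with covariance $G$. The $X_{ij}$ are i.i.d. with density $f$, and the $e_{ij}$ are independent with mean zero and variance one. These three families are mutually independent.

Divide $[0,1]$ into equal cells $I_0,\dots,I_J$. Let $B(x)\in\mathbb R^{J+p}$ be the corresponding B-splines of order $p$, normalized to sum to one. The least squares estimator is
$$\hat m(x)=B(x)^\top\hat V^{-1}\frac1M\sum_{i,j}B(X_{ij})Y_{ij},\qquad \hat V=\frac1M\sum_{i,j}B(X_{ij})B(X_{ij})^\top.\tag{2.1}$$
Under the assumptions below, $\hat V$ is invertible with probability tending to one. Put $V=E\hat V$ and $\Sigma=\Sigma_1+\Sigma_2$, where, for independent design points $X,X'$,
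$$\Sigma_1=\frac{n\sum_iN_i(N_i-1)}{M^2}V^{-1}E\{B(X)B(X')^\top G(X,X')\}V^{-1},$$
$$\Sigma_2=\frac nMV^{-1}E\big[B(X)B(X)^\top\{G(X,X)+\sigma^2(X)\}\big]V^{-1}.$$
With $\mathbf Z\sim N(0,I_{J+p})$, the two processes to be coupled are
$$T(x)=\frac{\sqrt n\{\hat m(x)-m(x)\}}{|\Sigma^{1/2}B(x)|},\qquad \mathcal G(x)=\frac{B(x)^\top\Sigma^{1/2}\mathbf Z}{|\Sigma^{1/2}B(x)|}.$$

### 2.3 Strong approximation by Gaussian processes

Define
$$L=\log J,\qquad s^2=\sum_iN_i(N_i+J),\qquad \gamma=\frac{MJ}{s^2},\qquad \mu=\frac{\max_iN_i}{J},$$
$$b=J^{-q^*}\frac Ms,\qquad \ell=s^{-r}\sum_iN_i(N_i+J)^{r-1},\qquad \Delta=J\ell .$$
Here $s/M$ is the order of the standard deviation of $\hat m$, and $\gamma$ measures the share of variance due to discrete sampling. The quantity $b$ bounds the standardized bias, and $\ell$ is a pointwise Lyapunov ratio.

Fix real numbers $r>2$, $q^*>0$, $\beta\in(0,1]$, $C_0\ge2$ and $c_0>0$. The model may change with $n$, but these constants do not.

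- **(A1)** $\|m\|_\infty\le C_0$ and $|m^{(q)}(x)-m^{(q)}(x')|\le C_0|x-x'|^{q^*-q}$, where $q=\lceil q^*\rceil-1$. The spline order satisfies $p\ge\max(q^*,2)$.
- **(A2)** $C_0^{-1}\le f\le C_0$.
- **(A3)** $\|\sigma\|_\infty\le C_0$ and $E|e_{ij}|^r\le C_0^r$.
- **(A4)** $G$ is $\beta$-Hölder with constant $C_0$. For all $x$, $G(x,x)\ge C_0^{-1}$ and $E|\chi_1(x)|^r\le C_0^r$.
- **(A5)** $n^{c_0}\le J\le\min(n^{1/c_0},M^{1-c_0})$ and $\max_iN_i\le n^{-c_0}s$.

Assumptions (A1)–(A4) are those of Cai and Hu, with wider ranges for $r$ and $q^*$. Assumption (A5) does not involve $r$, and it gives $L\asymp\log n$. Its last part says that no curve dominates the variance. This is automatic for *balanced* designs, meaning $\max_iN_i\lesssim\bar N$. By Hölder's inequality and $s^2\ge MJ$,
$$\ell\ge n^{1-r/2},\qquad J/s\le s/M\le\ell^{1/(r-2)},\qquad N_i/s\le\ell^{1/r}.\tag{2.2}$$
Hence, if $J$ grows at least like a power of $n$, condition (2.3) below already implies (A5) for some $c_0$.

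Fix $a>0$ and the tolerance $\varepsilon=L^{-a}$. Cai and Hu consider $a=1/2$. Let
$$\Theta=\begin{cases}\varepsilon^r+\varepsilon^{r-2}\gamma L,&\mu>1,\\[2pt] L\min\{\varepsilon^{r-2}\mu^{1-r},\ \log^{r/2-1}(e/\mu)\},&\mu\le1.\end{cases}$$

**Theorem 1.** *Assume (A5), and consider the condition*
$$b\ll\varepsilon\qquad\text{and}\qquad\Delta\ll\Theta.\tag{2.3}$$

*(1) Under (A1)–(A4) and (2.3), the data can be coupled with $\mathbf Z$ so that*
$$\|T-\mathcal G\|_\infty=o_p(\varepsilon).\tag{2.4}$$
*If $a\ge1/2$, then also*
$$\sup_t\big|P(\|T\|_\infty\le t)-P(\|\mathcal G\|_\infty\le t)\big|\to0.\tag{2.5}$$

*(2) Suppose the design is balanced and $\beta<1$. If (2.3) fails, there is a sequence of models satisfying (A1)–(A4) for which no coupling satisfies (2.4).*

For balanced designs $\Delta\asymp Jn_*^{1-r/2}$, so the second part of (2.3) reads $J\ll n_*^{r/2-1}\Theta$. When $a=1/2$, the factor $\Theta$ is of order $L^{-r/2}$ for $\bar N\ge JL^2$, and of order $L^{r/2}$ for $\bar N\le J^{1-c}$. An admissible $J$ exists whenever $q^*>1/(r-2)$, whereas (1.1) needs $q^*>1+1/(r-2)$.

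The proof explains the form of $\Theta$. One curve can move $T$ by as much as $\Delta^{1/r}$, and Theorem 1 allows this to diverge. Such an excursion is harmless if it cannot be detected, at an unknown location, in Gaussian noise of variance $\gamma$. The terms of $\Theta$ correspond to a single narrow spike, a low wide bump, and a cluster of high observations.

For unbalanced designs, Theorem 1 of Cai and Hu (2024) needs a further condition. Take $r=6$, $q^*=5$, $J\asymp n^{1/10}$, $N_1\asymp n^{3/4}$ and $N_i=2$ for $i\ge2$. Let $m=\sigma=0$, and let each $\chi_i$ be a constant random sign. Their assumptions hold, but the first curve carries almost all the variance, so $T(x)=\chi_1+o_p(1)$ is not asymptotically normal. Condition (2.3) excludes this design.

### 2.4 Removing the restriction by clipping

Let $\tilde m$ be the estimator (2.1) computed from
$$\tilde Y_{ij}=\max\{-u_i,\min(Y_{ij},u_i)\},\qquad u_i=\frac{\tau s}{N_i+J},$$
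where
$$\max\{\ell^{1/(r+1)},J^{-1}\}\le\tau\le e^{-\sqrt L}.\tag{2.6}$$
Under (A5), $\ell\le\{\max_i(N_i+J)/s\}^{r-2}\lesssim n^{-c}$. So the choice $\tau=e^{-\sqrt L}$, which involves no unknown parameter, satisfies (2.6) for large $n$. Define $\tilde T$ as $T$ with $\tilde m$ in place of $\hat m$, keeping the same $\Sigma$.

**Theorem 2.** *Under (A1)–(A5) and (2.6), there are a constant $\kappa>0$ and a coupling such that*
$$\|\tilde T-\mathcal G\|_\infty=O_p(b+\tau^\kappa).$$
*In particular, the conclusions of Theorem 1(1) hold for $\tilde T$ as soon as $b\ll\varepsilon$.*

For balanced designs, $J\asymp L^{2/q^*}\min\{M^{1/(2q^*+1)},n^{1/(2q^*)}\}$ satisfies (A5) and $b\ll L^{-1/2}$. This covers every $r>2$, every $q^*>0$ and every sampling frequency. The table compares the upper limits on $J$ for $a=1/2$ and $N_i\asymp\bar N$.

| | $\bar N$ bounded | $\bar N\ge JL^2$ |
|---|---|---|
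| Cai and Hu, omitting logarithms | $n^{(r-2)/(3r-4)}$ | $n^{(r-2)/(2r-2)}$ |
| Least squares, exact | $o(n^{1-2/r}L)$ | $o(n^{r/2-1}L^{-r/2})$ |
| Clipped | $n^{1-c}$ for any $c>0$ | any power of $n$ |

The phase transitions of the variance carry over to these ranges. Put $\rho=\sum_iN_i(N_i-1)/(MJ)$.

**Corollary 1.** *Take $a=1/2$. Consider $\hat m$ under the conditions of Theorem 1(1), or $\tilde m$ under those of Theorem 2 with $b\ll\varepsilon$.*

*(1) If $\rho\ll1/L$ (sparse), then (2.4) and (2.5) hold with $\Sigma_2$ in place of $\Sigma$.*

*(2) If $\rho\gg L^2$ (dense), they hold with $\Sigma_1$ in place of $\Sigma$.*

## 3 Implementation

We apply the sandwich estimator of Cai and Hu to the clipped responses:
$$\hat\Sigma=\frac n{M^2}\hat V^{-1}\Big(\sum_ih_ih_i^\top\Big)\hat V^{-1},\qquad h_i=\sum_jB(X_{ij})\{\tilde Y_{ij}-\tilde m(X_{ij})\}.$$
Define $\hat{\mathcal G}$ as $\mathcal G$, with $\hat\Sigma$ in place of $\Sigma$ and $\mathbf Z$ independent of the data. Let $\hat Q_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\hat{\mathcal G}\|_\infty$.

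**Theorem 3.** *Under (A1)–(A5), (2.6) and $b\ll L^{-1/2}$, for each $\alpha\in(0,1)$,*
$$P\Big(|\tilde m(x)-m(x)|\le n^{-1/2}\hat Q_{1-\alpha}|\hat\Sigma^{1/2}B(x)|\ \text{ for all }x\in[0,1]\Big)\to1-\alpha.$$

By comparison, the covariance consistency in Theorem 6 of Cai and Hu requires $r\ge4$ and $J^4\log n\ll M$.

## 4 Concluding remark

For least squares, the path coupling is governed by (2.3). Its moment-dependent part belongs to that estimator, since clipping removes it without changing the approximating process. Necessity is proved in the worst case over (A1)–(A4), for balanced designs and $\beta<1$. We have not optimized $\kappa$, studied the choice of $\tau$ in finite samples, or treated bases without local support.

## Supplementary Material

### S.1 Cited results

**(T1)** (Zaitsev, 1987, Theorem 1.1.) Consider a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $x$. For each $y>0$, it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $Cd^{5/2}\exp\{-y/(Cd^{5/2}x)\}$.

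**(T2)** (Rosenthal's inequality; Johnson, Schechtman and Zinn, 1985.) For independent centered $\xi_i$ and $t\ge2$,
$$\Big(E\big|\sum\xi_i\big|^t\Big)^{1/t}\le Ct\Big\{\big(\sum E\xi_i^2\big)^{1/2}+\big(\sum E|\xi_i|^t\big)^{1/t}\Big\}.$$

**(T3)** (Strassen, 1965.) A coupling with $P(\|X-Y\|>x)\le\eta$ exists if and only if $P(X\in F)\le P(Y\in F^x)+\eta$ for every closed $F$, where $F^x$ is the closed $x$-neighborhood. This inequality can be integrated, so couplings may be built conditionally. Successive couplings can be glued together.

**(T4)** (Bhatia, 1997, Theorem X.1.1.) For positive semidefinite matrices, $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{op}^2\le\|\Gamma-\Gamma'\|_{op}$. Hence $N(0,\Gamma)$ and $N(0,\Gamma')$ can be coupled with a Gaussian difference whose coordinate variances are at most $\|\Gamma-\Gamma'\|_{op}$.

**(T5)** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1; 2015, Theorem 2.) For a continuous centered Gaussian process on $[0,1]$ with unit variance,
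$$\sup_tP(|\|\mathcal G\|_\infty-t|\le x)\le4x(1+E\|\mathcal G\|_\infty).$$
Suppose two centered Gaussian vectors in $\mathbb R^d$ have unit variances and covariances that differ entrywise by at most $x$. Then the distribution functions of their maxima differ by at most $Cx^{1/3}\{1\vee\log(d/x)\}^{2/3}$.

**(T6)** (de Boor, 2001; Demko, Moss and Smith, 1984.) We have $\|B^\top\theta\|_\infty\asymp\|\theta\|_\infty$. Under (A1), $m$ is within $CJ^{-q^*}$ of a spline in sup-norm. Under (A2), the banded matrix $JV$ has eigenvalues in $[c,C]$, and $A=(JV)^{-1}$ satisfies $|A_{ll'}|\le Ce^{-c|l-l'|}$.

### S.2 Reduction to a sum of independent vectors

Throughout, $\tau$ satisfies (2.6). A quantity is *negligible* if it is $O_p(\tau^\kappa)$ for some constant $\kappa>0$. Multiplying by a power of $L$ preserves negligibility. By (2.2),
$$\sqrt{J/M}\le s/M\le\tau,\qquad (N_i+J)/s\le2\tau^{1+1/r}.\tag{S.1}$$

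Let $\phi_k(x)\in\mathbb R^p$ list the B-splines that are nonzero on $I_k$, multiplied by $1\{x\in I_k\}$. Put $\phi=(\phi_0,\dots,\phi_J)$. Then $B=R\phi$, where $R$ is a zero-one matrix with one 1 per column and between 1 and $p$ ones per row.

After rescaling, the $\phi_k$ have only finitely many shapes, each with linearly independent coordinates. So the eigenvalues of $J\int\phi_k\phi_k^\top f$ and the coordinates of $\omega=J\int\phi f$ lie in $[c,C]$.

For $z\in(\mathbb R^p)^{J+1}$, the subscript $k$ denotes a cell, $l$ denotes a scalar coordinate, and $\|z\|=\max_k|z_k|$. We write $z\simeq z'$ if two random vectors can be coupled with $\|z-z'\|$ negligible. Set
$$y_{ij}=(J/s)\phi(X_{ij})U_{ij},\qquad a_i=\sum_jy_{ij},\qquad S=\sum_ia_i .$$
Then $\operatorname{Cov}S=\Gamma=\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\gamma_1J^2E\{\phi(X)\phi(X')^\top G(X,X')\},\qquad \gamma_1=s^{-2}\sum_iN_i(N_i-1),$$
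and $\Gamma_2=\sum_{i,j}Ey_{ij}y_{ij}^\top$. The matrix $\Gamma_2$ is block diagonal over cells, with eigenvalues of order $\gamma$. Also $\Sigma_j=n(s/M)^2AR\Gamma_jR^\top A$ for $j=1,2$.

Let $Z=Z_1+Z_2$, with independent $Z_j\sim N(0,\Gamma_j)$. We can write $Z_1=\sqrt{\gamma_1}J\int\phi\,\mathbb Gf$ for a Gaussian process $\mathbb G$ with covariance $G$. Dudley's entropy bound and the Gaussian maximal inequality give
$$E\|Z_1\|\le C\sqrt{\gamma_1},\qquad E\|Z_2\|\le C\sqrt{\gamma L}.\tag{S.2}$$

Put $w(x)=R^\top AB(x)$ and $v^2=w^\top\Gamma w$, so that $\mathcal G$ can be realized as $w^\top Z/v$. By (T6), $\sum_l|w_l|\le C$ and $|w|\asymp1$. The kernel $y\mapsto Jw(x)^\top\phi(y)f(y)$ integrates to one and is bounded in absolute value by $CJe^{-cJ|x-y|}$. Therefore
$$w^\top\Gamma_1w=\gamma_1\{G(x,x)+O(J^{-\beta})\},\qquad w^\top\Gamma_2w\asymp\gamma,\qquad v\asymp1.\tag{S.3}$$
The last relation uses $1-1/J\le\gamma_1+\gamma\le1$.

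Bernstein's inequality gives $\|J\hat V-JV\|_\infty=O_p(\sqrt{JL/M})$, which is negligible. So is $\|\hat A-A\|_\infty$, where $\hat A=(J\hat V)^{-1}$. The least squares fit reproduces splines, and its sup-norm operator norm is at most $\|\hat A\|_\infty\|J\hat V\|_\infty$. Hence, uniformly in $x$,
$$T=w^\top S/v+O_p\big(b+\sqrt{JL/M}\,\|S\|\big).\tag{S.4}$$
It remains to couple $S$ with $Z$. Statement (2.5) then follows from (2.4), (S.2) and (T5).

Let $\nu_{ik}$ be the number of design points of curve $i$ in $I_k$.

**Lemma 1.** *For $t\ge1$ and measurable $g$,*
$$E\Big(J\sum_j1\{X_{ij}\in I_k\}|g(\chi_i,X_{ij},e_{ij})|\Big)^t\le(Ct)^tN_i(N_i+J)^{t-1}\sup_{j,x}E|g(\chi_i,x,e_{ij})|^t.$$

*Proof.* Condition on the design points and apply Minkowski's inequality. The left side is then at most $J^tE\nu_{ik}^t$ times the supremum. The binomial variable $\nu_{ik}$ satisfies $E\nu_{ik}^t\le(Ct)^t\{N_i/J+(N_i/J)^t\}$. ∎

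In particular, for every cell $k$,
$$\sum_iE|a_{ik}|^2\le C,\qquad\sum_iE|a_{ik}|^r\le C\ell,\qquad\sum_{i,j}E|y_{ij,k}|^r\le C\ell.\tag{S.5}$$

Consider an array $(\xi_{il})$, independent over $i$, with at most $CJ^2$ indices $l$. Call it *light* if $\max_l(\sum_iE|\xi_{il}|^L)^{1/L}\le CL^2\tau^{1/2}$. Lightness is preserved by sums and by conditional expectations within each curve.

**Lemma 2.** *If the array is light and $\max_l\sum_i\operatorname{Var}\xi_{il}$ is negligible, then $\max_l|\sum_i(\xi_{il}-E\xi_{il})|$ is negligible.*

*Proof.* Apply (T2) with $t=L$, and use $(CJ^2)^{1/L}\le C$. ∎

### S.3 Proof of Theorem 2

Put $\tilde U_{ij}=\tilde Y_{ij}-m(X_{ij})$, and define $\tilde y_{ij},\tilde a_i,\tilde S$ accordingly. Expansion (S.4) holds for $\tilde T$ and $\tilde S$, so it suffices to prove
$$\tilde S\simeq Z.\tag{S.6}$$

By (S.1), $\min_iu_i\to\infty$. For large $n$, therefore, $|\tilde U_{ij}|\le\min(|U_{ij}|,2u_i)$ and $|U_{ij}-\tilde U_{ij}|\le|U_{ij}|1\{|U_{ij}|>u_i/2\}$. Lemma 1 gives
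$$\sum_iE|\tilde a_{ik}|^t\le(Ct)^t\tau^{t-2}\quad(t\ge2),\qquad\sum_iE|a_{ik}-\tilde a_{ik}|^t\le C\ell\tau^{t-r}\le C\tau\quad(t=1,2).\tag{S.7}$$
Thus $(\tilde a_{il})$ is light and $\|E\tilde S\|\le C\tau$. Let $K=\lfloor\tau^{-1/10}\rfloor$.

*Step 1: the trajectories.* Let $g_i=E(\tilde a_i\mid\chi_i)-E\tilde a_i$ and $g=\sum_ig_i$. Then $\|g_i\|\le CN_iu_i/s\le C\tau$. The covariance of $\sum_iE(a_i\mid\chi_i)$ differs entrywise from $\Gamma_1$ by $O(M/s^2)=O(1/J)$. By (S.7) and the Cauchy–Schwarz inequality, $\operatorname{Cov}g=\Gamma_1+O(\tau^{1/2})$ entrywise.

Divide the cells into $K$ consecutive groups of length at most $2/K$, and choose one coordinate in each group. Define $(\mathcal Pz)_l=\omega_lz_{l'}/\omega_{l'}$, where $l'$ is the chosen coordinate in the group of $l$.

Each $Z_{1,l}/\omega_l$ is $\sqrt{\gamma_1}$ times an average of $\mathbb G$ over a cell. So the coordinates of $Z_1-\mathcal PZ_1$ have variance $O(K^{-\beta})$, and those of $g-\mathcal Pg$ have variance $O(K^{-\beta}+\tau^{1/2})$. Both vectors are negligible, the second by Lemma 2.

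Apply (T1) to the $K$ chosen coordinates of $g$, with $x=C\tau\sqrt K$ and $y=\tau^{1/2}$. Then apply (T4), with covariance error $CK\tau^{1/2}$. This gives $\mathcal Pg\simeq\mathcal PZ_1$, and hence $g\simeq Z_1$.

*Step 2: conditioning on coarse positions.* Now divide the cells into consecutive blocks of between $K$ and $2K$ cells. Let $\mathcal F$ be generated by the trajectories and by the block containing each $X_{ij}$. Given $\mathcal F$, the $\tilde y_{ij}$ are independent and $P(X_{ij}\in I_k\mid\mathcal F)\le C/K$. The Cauchy–Schwarz inequality gives
$$|E(\tilde y_{ij,k}\mid\mathcal F)|^2\le(C/K)E(|\tilde y_{ij,k}|^2\mid\mathcal F).\tag{S.8}$$

The vectors $E(\tilde a_i\mid\mathcal F)-E(\tilde a_i\mid\chi_i)$ are centered and form a light array. Given $\chi_i$, each is a sum over $j$ of independent centered terms. By (S.8), their coordinate variances sum to at most $C/K$. Lemma 2 shows that $E(\tilde S\mid\mathcal F)-g$ is negligible.

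*Step 3: the sampling noise.* We have $\operatorname{Cov}(\tilde S\mid\mathcal F)=Q-Q'$, where
$$Q=\sum_{i,j}E(\tilde y_{ij}\tilde y_{ij}^\top\mid\mathcal F),\qquad Q'=\sum_{i,j}E(\tilde y_{ij}\mid\mathcal F)E(\tilde y_{ij}\mid\mathcal F)^\top.$$
The matrix $Q$ is block diagonal over cells, and $EQ=\Gamma_2+O(\ell\tau^{2-r})$ entrywise. Each entry of $Q$ is a sum of independent contributions from the curves. By Lemma 1, their $t$th absolute moments sum to at most $(Ct)^t\tau^{2t-2}$. So $\|Q-\Gamma_2\|_{op}$ is negligible by Lemma 2.

Fix an outcome of $\mathcal F$ with $\|Q-\Gamma_2\|_{op}\le\tau^\kappa$. For small $\kappa$, this event has probability tending to one. By (S.8), the diagonal of $Q'$ is $O(1/K)$ on it.

The blocks of $\tilde S-E(\tilde S\mid\mathcal F)$ are conditionally independent. Each has dimension at most $2pK$ and summands of norm at most $4\tau$. Apply (T1) in every block with $y=\tau^{1/2}$. The total failure probability is at most $CJK^{5/2}\exp(-c\tau^{-1/4})\to0$, and we obtain a vector with law $N(0,Q-Q')$.

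Adding an independent $N(0,Q')$ vector changes it by $O_p(\sqrt{L/K})$. Passing to $N(0,\Gamma_2)$ by (T4) changes it by $O_p(\sqrt{L\tau^\kappa})$. These bounds are uniform over the outcomes considered. By (T3) and Steps 1 and 2,
$$\tilde S\simeq E(\tilde S\mid\mathcal F)+Z_2\simeq g+Z_2\simeq Z_1+Z_2,$$
where $Z_2$ is independent of the other term each time. This proves (S.6). ∎

### S.4 Proof of Theorem 1(1)

We first give two ways of hiding a perturbation in Gaussian noise. In both lemmas, $\xi$ is standard normal of the appropriate dimension and independent of everything else.

**Lemma 3.** *Let $W\in(\mathbb R^p)^{J+1}$ vanish outside a set $\mathcal L$ of cells, where $\mathcal L$ is measurable with respect to a $\sigma$-field $\mathcal E$. Let $W'$ be a conditionally independent copy of $W$ given $\mathcal E$. Suppose that*
$$\max_kP(k\in\mathcal L)\le J^{-4/5},\qquad\log E(e^{\langle W,W'\rangle}\mid\mathcal E)=o_p(L).$$
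*Then the total variation distance between $\xi+W$ and $\xi$ tends to zero.*

*Proof.* Set $W=0$ on the event that the conditional expectation exceeds $J^{1/2}$; this event has probability $o(1)$. Let $\Lambda$ be the conditional density of $\xi+W$ with respect to the law of $\xi$. It depends only on the cells in $\mathcal L$. Under the Gaussian law it has mean one and second moment $E(e^{\langle W,W'\rangle}\mid\mathcal E)\le J^{1/2}$.

Take an independent copy $(\Lambda',\mathcal L')$. The Gaussian mean of $\Lambda\Lambda'$ equals one if $\mathcal L\cap\mathcal L'=\emptyset$, and is at most $J^{1/2}$ otherwise. So the chi-square divergence is at most $J^{1/2}\sum_kP(k\in\mathcal L)^2\to0$. ∎

**Lemma 4.** *Let $y\in\mathbb R^p$ be random with $|y|\le t$. Then $\xi+y$ can be coupled with a standard normal $\xi'$ so that, for each $h\ge1$,*
$$(E|\xi+y-Ey-\xi'|^h)^{1/h}\le C_he^{C_ht^2}E|y|^2 .$$

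*Proof.* After centering, we may assume $Ey=0$ and $|y|\le2t$. Let $X_u=uy+\mathbb B_u$ for an independent Brownian motion $\mathbb B$, and let $\hat y_u=E(y\mid X_{u'},u'\le u)$. By Lévy's characterization, $X_u-\int_0^u\hat y_{u'}du'$ is a Brownian motion. Let $\xi'$ be its value at time one.

Bayes' formula gives
$$\hat y_u=\frac{\int z\,(e^{\langle z,X_u\rangle-u|z|^2/2}-1)\,P(y\in dz)}{\int e^{\langle z,X_u\rangle-u|z|^2/2}\,P(y\in dz)}.$$
For $u\le1$, the denominator is at least $e^{-2t^2}$ by Jensen's inequality. The numerator has norm at most $E|y|^2\,(|X_u|+t)e^{2t|X_u|+2t^2}$. Since $|X_u|\le2t+|\mathbb B_u|$, the claim follows by taking $L^h$ norms and integrating over $u$. ∎

Take $\tau=e^{-\sqrt L}$. Since $\mu\ge1/J$, condition (2.3) gives $\Delta\ll L^{r/2}$. Hence
$$\varpi:=\ell\tau^{-r}\le J^{-1+o(1)}.$$

**Separating the jumps.** Put $D_{ik}=a_{ik}1\{|a_{ik}|>\tau\}$, $D=\sum_iD_i$ and $\bar a_i=a_i-D_i$. Say that curve $i$ *marks* cell $k$ if $|a_{ik}|>\tau$ or $\max_j|y_{ij,k}|>\tau$. By (S.5),
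$$\sum_iP(i\text{ marks }k)\le C\varpi.\tag{S.9}$$
The probability that some cell is marked by two curves is at most $CJ\varpi^2\to0$. Consequently
$$\sum_k|D_k|^r=O_p(\Delta).\tag{S.10}$$

The array $(\bar a_{il})$ is light, and $\sum_iE|D_{ik}|^t\le C\varpi$ for $t=1,2$. By (S.7) and Lemma 2, $\sum_i\bar a_i-\tilde S$ is negligible. So $\sum_i\bar a_i\simeq Z$ by (S.6).

We next make $Z$ independent of the jumps. Take a second, primed sample and couple $Z$ to $\sum_i\bar a_i'$, all independently of the first sample. Let $F_i=\{D_i\ne0\text{ or }D_i'\ne0\}$. Form a third sample by using the unprimed curve $i$ on $F_i$ and the primed curve otherwise.

Since $F_i$ is symmetric in the two curves, the third sample has the original law. Its sum is
$$S''=D+\sum_i\bar a_i'+\sum_i1_{F_i}(\bar a_i-\bar a_i').$$
The last summands are symmetric and light. By Hölder's inequality, (S.5) and (S.9), their coordinate variances sum to at most $C\ell^{2/r}(J\varpi)^{1-2/r}\le J^{-2/r+o(1)}$. Lemma 2 gives $S\simeq Z+D$, with $Z$ independent of the sample defining $D$.

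Since $\Gamma\succeq\sigma_0^2I$ with $\sigma_0^2=c\gamma$, the vector $Z$ is the sum of $\sigma_0\xi$ and an independent Gaussian vector. It therefore suffices to couple $\sigma_0\xi+D$ with $\sigma_0\xi$ within $o_p(\varepsilon)$. Passing to subsequences leaves two cases.

**Case 1: $\mu\gtrsim1$.** Here $\Theta\lesssim\varepsilon^r+\varepsilon^{r-2}\gamma L$. Along a further subsequence, either $\Delta\ll\varepsilon^r$ or $\Delta\ll\varepsilon^{r-2}\gamma L$. In the first situation, $\|D\|=o_p(\varepsilon)$ by (S.10).

In the second, choose $\varepsilon_1\ll\varepsilon$ with $\Delta\ll\varepsilon_1^{r-2}\gamma L$. Put $W_k=D_k1\{|D_k|>\varepsilon_1\}/\sigma_0$. Then $\|D-\sigma_0W\|\le\varepsilon_1$, and (S.10) gives $|W|^2=o_p(L)$. By (S.9), Lemma 3 applies with $\mathcal E=\sigma(W)$.

**Case 2: $\mu\to0$.** Now $\sigma_0\asymp1$. Rescaling affects only constants, so we take $\sigma_0=1$. We may also replace $\mu$ by $\max(\mu,J^{-1/2})$, which changes $\Theta$ by a bounded factor. With $\lambda=\log(e/\mu)$, condition (2.3) gives
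$$\varepsilon^{2-r}\mu^{r-1}\Delta\ll L,\qquad\lambda^{1-r/2}\Delta\ll L.\tag{S.11}$$

*Step 1: passing to single observations.* Put $y^\circ_{ij}=y_{ij}1\{\tau<|y_{ij}|\le\sqrt{L/10}\}$. By (S.5), the upper cutoff is exceeded somewhere with probability $O(\Delta L^{-r/2})\to0$. Suppose it is not exceeded and no cell is marked twice. Then
$$\Big\|D-\sum_{i,j}y^\circ_{ij}\Big\|\le\tau(1+\max_{i,k}\nu_{ik})=O_p(\tau L).$$
So we may replace $D$ by $\sum y_{ij}^\circ$.

*Step 2: making the cells independent.* Condition on $\chi=(\chi_i)$, and put $\pi_{ij}=P(y^\circ_{ij}\ne0\mid\chi)$. Then $E\sum\pi_{ij}\le CJ\varpi\le J^{o(1)}$.

Each $y^\circ_{ij}$ occupies at most one cell, and any given cell with probability at most $C/J$. Computing the second moment as in Lemma 3, the chi-square divergence of $\xi+y^\circ_{ij}$ from $\xi$ is at most $C\pi_{ij}J^{-9/10}$.

If $\pi_{ij}\ge J^{-1/2}$, deleting $y^\circ_{ij}$ from $\xi+\sum y^\circ_{ij}$ thus costs at most $C\pi_{ij}J^{-1/5}$ in total variation. If $\pi_{ij}<J^{-1/2}$, replace $y^\circ_{ij}$ by the sum of a Poisson(1) number of conditionally independent copies. This costs at most $\pi_{ij}^2$. The total cost tends to zero in probability.

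Call the resulting sum $W$. Given $\chi$, the $W_k$ are independent compound Poisson vectors. Let $\Pi_k$ be their jump measures, and put $\rho_k=\int|y|^r\Pi_k(dy)$. By (S.5), $E\rho_k\le C\ell$, so $\sum_k\rho_k=O_p(\Delta)$.

The mass of $\Pi_k$ is a sum over $i$ of independent terms in $[0,C_0\mu]$, and its mean is $O(\varpi)$. By Chernoff's bound, it exceeds $5C_0\mu$ with probability at most $(C\varpi/\mu)^5=o(1/J)$. Set $W=0$ if this happens for any $k$. Then
$$P(W_k\ne0\mid\chi)\le C\mu,\qquad E(|W_k|^r\mid\chi)\le C\rho_k.\tag{S.12}$$

*Step 3: classifying the cells.* Put $z=\max(r/2,2)$. We choose, in this order, a small constant $\zeta>0$, a large constant $h>z$, and a small constant $\eta>0$. The last is chosen so that $t=\sqrt{\eta\lambda}$ satisfies $e^{(C_h+1)t^2}\le C\mu^{-\zeta}$.

Let $\mathcal H=\{k:|W_k|>t\}$. By (S.11) and (S.12),
$$\sum_{k\in\mathcal H}|W_k|^2\le t^{2-r}\sum_k|W_k|^r=o_p(L).\tag{S.13}$$
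Let $\mathcal E$ be generated by $\chi$, $\mathcal H$ and $(W_k)_{k\in\mathcal H}$. Given $\mathcal E$, the remaining $W_k$ are independent. Put
$$\bar y_k=E(W_k\mid\chi,|W_k|\le t),\qquad V_k=\mu^{-\zeta}E(|W_k|^2\mid\chi,|W_k|\le t).$$
The event $|W_k|\le t$ has conditional probability at least $1/2$. Hölder's inequality, (S.12) and $t^{2z-r}\le C\mu^{-\zeta}$ give
$$|\bar y_k|^r\le C\mu^{r-1}\rho_k,\qquad V_k^z\le C\mu^{z-1-(z+1)\zeta}\rho_k\le C\rho_k.\tag{S.14}$$
By (S.11), we can choose $\varepsilon_1$ with $\varepsilon^{1+\zeta/2}\le\varepsilon_1\ll\varepsilon$ and $\varepsilon_1^{2-r}\mu^{r-1}\Delta\ll L$. Define
$$\mathcal K=\{k:\ |\bar y_k|>\varepsilon_1\ \text{ or }\ V_k>\varepsilon^{1+\zeta}\},\qquad\mathcal L=\mathcal H\cup\mathcal K .$$

*Step 4: cells outside $\mathcal L$.* Given $\mathcal E$, apply Lemma 4 independently in each such cell. The probability that $|\xi_k+W_k-\xi_k'|>2\varepsilon_1$ in one of them is at most
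$$C\varepsilon_1^{-h}\sum_{k\notin\mathcal L}V_k^h\le C\varepsilon^{h\zeta/2-z(1+\zeta)}\sum_k\rho_k .$$
This is $o_p(1)$ for large $h$, because $\varepsilon=L^{-a}$ and $\Delta\le L^{r/2}$. So $\xi+W$ is coupled within $o_p(\varepsilon)$ to $\xi+W^*$, where $W^*_k=W_k1\{k\in\mathcal L\}$.

*Step 5: cells in $\mathcal L$.* We verify Lemma 3 for $W^*$. By (S.12), (S.14) and Markov's inequality, $P(k\in\mathcal L)\le L^C\ell\le J^{-4/5}$. Using $e^x\le1+x+x^2e^{|x|}$ in each cell,
$$\log E(e^{\langle W^*,W^{*\prime}\rangle}\mid\mathcal E)\le\sum_{k\in\mathcal H}|W_k|^2+C\sum_{k\in\mathcal K}(|\bar y_k|^2+V_k^2).$$
The first sum is controlled by (S.13). For $k\in\mathcal K$, distinguishing whether $V_k>\varepsilon^{1+\zeta}$ gives
$$|\bar y_k|^2+V_k^2\le2\varepsilon_1^{2-r}|\bar y_k|^r+2\varepsilon^{2-z-z\zeta}V_k^z .$$
By (S.14), the second sum is therefore $o_p(L)+O_p(\varepsilon^{2-z-z\zeta}\mu^{z-1-(z+1)\zeta}\Delta)$.

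Choose $\vartheta\in(0,1)$ with
$$\frac{z-2}{r-2}<\vartheta<\frac{z-1}{r-1}.$$
This is possible for $r\le4$ because $z=2$, and for $r>4$ because $(r-4)(r-1)<(r-2)^2$. If $\zeta$ is small enough, depending only on $r$, then
$$\varepsilon^{2-z-z\zeta}\mu^{z-1-(z+1)\zeta}\le C(\varepsilon^{2-r}\mu^{r-1})^{\vartheta}(\lambda^{1-r/2})^{1-\vartheta}.$$
By (S.11), the right side times $\Delta$ is $o(L)$. Lemma 3 applies, and (S.4) completes the proof. ∎

### S.5 Proof of Theorem 1(2)

Along a subsequence, $b\gtrsim\varepsilon$ or $\Delta\gtrsim\Theta$.

If $b\gtrsim\varepsilon$, take $m(x)=cJ^{-q^*}\psi_0((J+1)x)$, with $\psi_0$ a nonzero smooth function supported in $(0,1)$. For small $c$ it satisfies (A1), and its distance from the spline space is at least $c'J^{-q^*}$. Since $(s/M)v(T-\mathcal G)$ is a spline minus $m$, every coupling has $\|T-\mathcal G\|_\infty\gtrsim b$.

Now let $\Delta\gtrsim\Theta$. Along a further subsequence, one of the following holds:

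- (I) $\mu\ge\varepsilon$ and $\Theta\asymp\varepsilon^{r-2}(\varepsilon^2+\gamma L)(1\wedge\mu)^{1-r}$.
- (II) $\mu\to0$ and $\Theta=L\lambda^{r/2-1}$, where $\lambda=\log(e/\mu)$.

Indeed, if $\mu<\varepsilon$, the first term of the minimum in $\Theta$ exceeds $1/\mu$, so the second term is the smaller.

**The model.** Take $f=1$ and $m=\sigma=0$. Given an integer $d\in[2p,J/4]$, form $n_w=\lfloor(J+1)/(4d)\rfloor$ disjoint windows of $4d$ consecutive cells. On each window define a bump that rises linearly from 0 to 1 on the first quarter and equals 1 on the second. It falls linearly to 0 on the third quarter and vanishes everywhere else. Given $t>0$, put
$$H=\frac{ts}{\bar N+J},\qquad\alpha=\min(1,nn_wH^{-r}),\qquad\chi_i=\varsigma_i+\varsigma_i'\iota_iH\psi_i .$$
Here $\varsigma_i,\varsigma_i'$ are random signs, $\iota_i$ is Bernoulli$(\alpha/n)$, and $\psi_i$ is a uniformly chosen bump. All are independent.

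Write $d_*=d(1\wedge\mu)$. For a balanced design,
$$nn_wH^{-r}\asymp\frac{\Delta}{d_*t^r},\qquad\frac{H^2}{nn_w}\asymp\frac{d_*t^2}J .$$
Below we choose $d,t$ with $d_*t^r\asymp\Theta$ and $d_*t^2\le L^C$, so that $\alpha\gtrsim1$. We have $E|\chi_1(x)|^r\le2^r$ and $0\le G-1\le L^C/J$. The $\beta$-Hölder seminorm of $G$ is at most $L^CJ^{\beta-1}\to0$. Thus (A1)–(A4) hold for large $n$.

**The test.** Since $m=0$, we have $T=B^\top\hat ARS/v$. If (2.4) held, (T6) would give $\|\hat ARS-ARZ\|_\infty=o_p(\varepsilon)$. Multiplying by $J\hat V$ and using (S.2) would give
$$\|RS-RZ\|_\infty=o_p(\varepsilon).\tag{S.15}$$
We contradict this using a seminorm $\Phi\le2\|\cdot\|_\infty$.

Write $RS=z_0+\sum_i\varsigma_i'z_i$, where $z_i=\iota_i(JH/s)\sum_jB(X_{ij})\psi_i(X_{ij})$ for $i\ge1$. Because $\Phi(x+z)+\Phi(x-z)\ge2\Phi(z)$, we have $\Phi(RS)\ge\max_{i\ge1}\Phi(z_i)$ with probability at least $1/2$, conditionally on the $z_i$. By balance, at least $cn$ curves have $N_i\ge\bar N/2$. So, for any level $x$,
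$$P(\Phi(z_i)\ge x\mid\iota_i=1)\ge c\ \text{ for these curves}\quad\Longrightarrow\quad P(\Phi(RS)\ge x)\ge c'\alpha.\tag{S.16}$$
Let $K$ now denote a large constant. The constants in the bounds on $\Phi$ below do not depend on it.

*Case (I).* Take $d=\lceil K(1+\gamma L/\varepsilon^2)\rceil$ and $t=\varepsilon/(1\wedge\mu)$. Each quarter of a window contains $d-p+1$ B-splines whose support has $p$ cells, and each of them has integral $1/(J+1)$. Average the corresponding coordinates in the second quarter, and subtract their average in the fourth. Let $\Phi$ be the largest absolute value of this contrast over the windows.

When $\iota_i=1$, the contrast of $z_i$ in its own window equals
$$\frac{JH}{s(d-p+1)}\sum_jg(X_{ij}),$$
where $g$ is a sum of $d-p+1$ B-splines, so $0\le g\le1$. The sum over $j$ has mean $N_i(d-p+1)/(J+1)\ge c\mu d\ge c$. By the Paley–Zygmund inequality, the contrast exceeds $cHN_i/s\ge c_1\varepsilon$ with probability at least $c$.

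For $RZ$, the constant part of $G$ cancels, so each contrast has variance at most $C\gamma/d+L^C/J$. A union bound gives $\Phi(RZ)\le CK^{-1/2}\varepsilon$ with probability tending to one. For large $K$, this and (S.16) contradict (S.15).

*Case (II).* Take $j_0=\lceil L/\lambda\rceil$, $t=K\sqrt\lambda$ and $d=\min(\lceil j_0/\mu\rceil,\lfloor J/4\rfloor)$. Then $d_*\asymp j_0$, because $\mu J\ge1$ and $j_0$ is bounded when $\mu\le J^{-1/2}$. In each window, average the $j_0$ largest absolute coordinates among the B-splines meeting it. Let $\Phi$ be the largest of these averages.

Count the cells in the second quarter of the window of $\psi_i$ that contain a design point of curve $i$. This count has mean at least $cj_0$. Its variance is at most its mean, since the occupancy indicators are negatively correlated. So it exceeds $cj_0/2$ with probability bounded below.

When $\iota_i=1$, each such cell produces a coordinate of $z_i$ of size at least $t/(2p)$. A coordinate is produced by at most $p$ cells. Hence $\Phi(z_i)\ge cK\sqrt\lambda$ with probability at least $c$.

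On the other hand, $\Phi$ is a maximum of at most $J2^{j_0}\binom{5d}{j_0}\le e^{Cj_0\lambda}$ linear forms. At $RZ_2$, each has variance at most $C/j_0$. Together with (S.2) and $\lambda\to\infty$, this gives $\Phi(RZ)\le C\sqrt\lambda$ with probability tending to one. For large $K$, (S.16) again contradicts (S.15). ∎

### S.6 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Put $v_j^2=w^\top\Gamma_jw$, and note that $\rho=\gamma_1/\gamma$. If $\rho\ll1/L$, then $v_2\asymp1$ by (S.3). By (2.4) and (S.2), the statistic standardized with $\Sigma_2$ is
$$w^\top Z_2/v_2+O_p(\sqrt\rho)+o_p(L^{-1/2}).$$
If $\rho\gg L^2$, the statistic standardized with $\Sigma_1$ is likewise $w^\top Z_1/v_1+O_p(\sqrt{L/\rho})+o_p(L^{-1/2})$. Both remainders are $o_p(L^{-1/2})$, and (T5) gives (2.5). ∎

*Proof of Theorem 3.* Put $\hat a_i=(J/s)\sum_j\phi(X_{ij})\{\tilde Y_{ij}-\tilde m(X_{ij})\}$ and $\hat\Gamma=\sum_i\hat a_i\hat a_i^\top$. Then $\hat\Sigma=n(s/M)^2\hat AR\hat\Gamma R^\top\hat A$.

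By (S.7), the array $(\tilde a_{il}\tilde a_{il'})$ is light, its variances sum to $O(\tau^2)$, and its means sum to $\Gamma_{ll'}+O(\tau^{1/2})$. By Lemma 2, $\sum_i\tilde a_i\tilde a_i^\top-\Gamma$ is negligible uniformly over entries. In the same way, Lemmas 1 and 2 and (S.1) give $\max_k\sum_i(J\nu_{ik}/s)^2=O_p(1)$.

Now $|\hat a_{ik}-\tilde a_{ik}|\le\|\tilde m-m\|_\infty J\nu_{ik}/s$, and $\|\tilde m-m\|_\infty=O_p(\sqrt L\,s/M)$ is negligible. By the Cauchy–Schwarz inequality, $\hat\Gamma-\Gamma$ is negligible uniformly over entries. Two facts follow. The statistic standardized with $\hat\Sigma$ differs negligibly from $\tilde T$, so it satisfies (2.5). The covariance functions of $\hat{\mathcal G}$ and $\mathcal G$ also differ negligibly, uniformly on $[0,1]^2$.

The B-splines are $CJ$-Lipschitz, so both Gaussian processes have Lipschitz constants $O_p(J\sqrt L)$. Their sup-norms thus differ negligibly from their absolute maxima on a grid of mesh $J^{-2}$. Apply the comparison in (T5) to the grid values and their negatives, and then use anti-concentration. This gives
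$$\sup_t\big|P(\|\hat{\mathcal G}\|_\infty\le t\mid\text{data})-P(\|\mathcal G\|_\infty\le t)\big|=o_p(1).$$
The law of $\|\mathcal G\|_\infty$ is continuous. So, for each small $\eta>0$, $\hat Q_{1-\alpha}$ lies between its quantiles of levels $1-\alpha\pm\eta$ with probability tending to one. The claim follows from (2.5) on letting $\eta\to0$. ∎
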